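\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proofin}[1]{\hfill\textup{(proof in #1)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{informal}{Main Theorem (informal; Jiang, 2026)}

\title{Agree or Abstain: A Short Proof of the Minimax Rate\\ at a Confidence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At a confidence threshold $t$, a learner loses $1$ when it abstains and $1/(1-t)$ when it errs. Jiang (2026) determined the realizable minimax risk of every binary class under this loss, up to absolute constants. For a nontrivial class and $t\ge1/2$ it is of order $\pi/n$, where $\pi$ measures the panel systems that the class shatters on at most $n+1$ points. That proof obtains a learner from the minimax theorem, bounds its risk by a weighted density through a layer-cake integral, and extracts a panel system from a densest pair of sets. We give a direct proof with the same constants that needs none of these steps. Two predictors are built by greedily deleting vertices of small degree from the one-inclusion graph. The learner answers when they agree and abstains otherwise, and its analysis is a table with four rows. In the lower bound, a pigeonhole step replaces a splitting of the class. The resulting learner is deterministic and solves no linear program.
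\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{KNVZ26} argue that a benchmark for language models should announce what a wrong answer costs. With a confidence threshold $t\in[0,1)$ and the penalty $\lambda=t/(1-t)$, the scores are $1$ for being right, $0$ for declining and $-\lambda$ for being wrong. Measured against a perfect score, an abstention thus loses $1$ and an error loses $K=1+\lambda$.

\citet{Jia26} found the minimax risk $M_n(\Hc,\lambda)$ of learning a binary class $\Hc$ from $n$ realizable examples under this loss. The answer involves a parameter $\pi_\lambda(\Hc,m)$, which records how large the degrees between two consecutive layers of a one-inclusion graph on at most $m$ points can be (Section~\ref{sec:panels}).

\begin{informal}
Consider a nontrivial class $\Hc$ of VC dimension $d$ and star number $s$, and put $m=n+1$. For $\lambda\le1$ abstention does not help, and $M_n(\Hc,\lambda)=K\,M_n(\Hc,0)$ is of order $K\min\{d,m\}/m$. For $\lambda\ge1$, the number $\pi=\pi_\lambda(\Hc,m)$ lies between $\frac12\min\{d,m\}$ and $\min\{s,m\}$, and
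\[
\frac{\pi}{4em}\ \le\ M_n(\Hc,\lambda)\ \le\ \frac{4\pi}{m}.
\]
\end{informal}

The central claim is the upper bound for $\lambda\ge1$. The original proof, the only one we know of, reaches it through priors \citep[Section~4.1 and Appendices~A and~B]{Jia26}. The minimax theorem equates the cost of the best rule with the Bayes cost of the worst prior. An integral over two families of level sets bounds this cost by a weighted bipartite density. A pair of sets of maximum density is then cut down three times, by choosing a center, choosing a layer and peeling, until a panel system remains. The learner appears only as the solution of a linear program.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
\textbf{Question 1.} If a class shatters no panel system of large value, can a good learner be read off directly from this fact?
\end{minipage}}
\end{center}

It can. The hypothesis says that any two nonempty sets of patterns in consecutive layers contain a vertex with few neighbors on the other side, so the vertices can be deleted one at a time. Doing this upward gives a predictor that is good when a false $1$ costs $1$ and a false $0$ costs $\lambda$. Doing it downward gives a predictor for the opposite prices. We answer when the two agree. If we abstain, one of them is wrong and has paid at least $1$. If we err, both are wrong, and together they have paid $1+\lambda=K$.

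This observation shortens the proof in two places. First, it gives the upper bound without duality, level sets or a density parameter. Second, the same deletions show, by a one-line count, that panel systems and two-sided cores have the same largest value up to a factor $4$. Separately, we simplify the lower bound. The original proof splits the class according to the label of an anchor point and combines two estimates, whereas we place the spare probability mass on the least useful coordinate. We recover all of Theorem~1 of \citet{Jia26} with its constants, and we prove every fact that we use, including one classical lemma (Appendix~\ref{app:orient}).

\subsection{Related work}\label{sec:related}

\paragraph{Reject option.} Up to scaling, the loss is that of \citet{Cho70}. Theorem~\ref{thm:main} and the notions in it are due to \citet{Jia26}. From the original proof we keep the witnesses for the lower bounds (two-level priors, cubes, middle layers and stars), the Bayes computation in Lemma~\ref{lem:lower} and the coin-flip argument for $\lambda\le1$. The parity classes and the two opposite centers in Section~\ref{sec:color} also occur there, in estimates of densities. Abstaining where two one-sided predictors conflict is an established idea, used by \citet{KKM12} in reliable learning and by \citet{GKS21} in selective classification. Our contribution is to see that, with prices $1$ and $\lambda$ and greedy predictors, this idea gives the panel-system bound.

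\paragraph{One-inclusion graphs and greedy deletion.} The leave-one-out argument in Lemma~\ref{lem:upper} and the orientation in Lemma~\ref{lem:orient} come from \citet{HLW94}. For the $0$-$1$ loss, orientations obtained by deleting vertices of small degree are used by \citet{DS14}, \citet{BCDMY22} and \citet{ADDST24}, and the first and third of these papers also compare transductive and expected errors within a factor $e$. The deletion in Lemma~\ref{lem:greedy} is not new either. \citet[Lemma~2.7]{DD07} perform it, ahead of a flow argument, when they split a matrix pattern into a part with sparse rows and a part with sparse columns. It also underlies the $[x,y]$-cores of directed graphs \citep{MFC20}.

\section{Setting and panel systems}\label{sec:setting}

We follow the notation of \citet{Jia26}.

\subsection{Risks, priors and edge rules}\label{sec:risk}

\paragraph{Risks.} Fix a countable set $\X$ and a nonempty class $\Hc\subseteq\{0,1\}^{\X}$. An action is a probability distribution $\nu$ on $\{0,1,\bot\}$, where $\bot$ stands for abstaining. For $0\le\lambda<\infty$ and $K=1+\lambda$, its loss against the label $y$ is $\ell_\lambda(\nu,y)=\nu(\bot)+K\nu(1-y)$. Given a sample $S$, a learner $g$ chooses an action $g_S(x)$ at every point $x$. The loss is affine in $\nu$, so any internal randomness can be absorbed into the actions. If $S$ consists of $n$ independent draws from $P$ labeled by $h$, the risk of $g_S$ is $\E_{x\sim P}\,\ell_\lambda(g_S(x),h(x))$, and
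\[
M_n(\Hc,\lambda)=\inf_g\ \sup_{P,\ h\in\Hc}\ \E_S\,\E_{x\sim P}\ \ell_\lambda(g_S(x),h(x)).
\]
For $\lambda=\infty$, the risk of $g_S$ is infinite if it errs with positive probability, and equals its probability of abstaining otherwise. Hence $M_n(\Hc,\infty)\ge M_n(\Hc,\lambda)$ for all $\lambda$. We call $\Hc$ nontrivial if two of its members agree at one point and disagree at another.

\paragraph{Priors.} Let $U$ be finite and let $V\subseteq\{0,1\}^U$ be a nonempty set of patterns. In the one-inclusion graph $G(V)$, two patterns of $V$ are joined if they differ at a single coordinate, called the direction of the edge. Edges with the same direction are disjoint. With $E(V)$ the edge set and $\mu$ ranging over the probability distributions (priors) on $V$, put
\[
f_K(p,q)=\min\{p+q,Kp,Kq\},\qquad
\tau_\lambda(V)=\max_\mu\sum_{\{u,w\}\in E(V)}f_K(\mu_u,\mu_w).
\]
The role of $f_K$ is that, for all $p,q\ge0$ and every action $\nu$,
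\begin{equation}\label{eq:edge}
p\,\ell_\lambda(\nu,0)+q\,\ell_\lambda(\nu,1)=\nu(\bot)(p+q)+\nu(1)Kp+\nu(0)Kq\ \ge\ f_K(p,q).
\end{equation}
The projection of $\Hc$ on a finite set $U\subseteq\X$ is $\Hc|_U=\{h|_U:h\in\Hc\}$. We write $d$ for the VC dimension of $\Hc$ and $d_m=\min\{d,m\}$. The star number $s$ \citep{HY15} is the supremum of the degrees in the graphs $G(\Hc|_U)$.

\paragraph{Edge rules.} On each edge of $G(V)$, an \emph{edge rule} either abstains or selects one endpoint. An abstention costs each endpoint $1$. A selection costs the selected endpoint $0$ and the other endpoint $K$. These are the losses of abstaining, or of answering with the label of the selected pattern, at the direction of the edge. The \emph{cost of a vertex} is the total that its edges cost it.

\subsection{Cores and panel systems}\label{sec:panels}

\paragraph{Cores.} For disjoint nonempty $A,W\subseteq V$, let $\delta_A$ be the least number of neighbors that a vertex of $A$ has in $W$, and define $\delta_W$ symmetrically. If both are positive, $(A,W)$ is a (two-sided) \emph{core} of value $\min\{\delta_A,\lambda\delta_W\}$. The largest value of a core is $\kappa_\lambda(V)$.

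\paragraph{Panel systems.} Let $k\ge1$, and let $\Ac$ and $\Wc$ be nonempty families of subsets of $U$ of sizes $k-1$ and $k$, respectively. Let $a$ be the least number of members of $\Wc$ that contain a given member of $\Ac$, and $b$ the least number of members of $\Ac$ contained in a given member of $\Wc$. If both are positive, $(\Ac,\Wc)$ is a \emph{panel system} of value $\min\{a,\lambda b\}$. It is shattered by $V$ with center $c\in\{0,1\}^U$ if, for every $T\in\Ac\cup\Wc$, flipping the coordinates of $c$ in $T$ gives a pattern of $V$. The largest value of a shattered panel system, over all centers, is $\pi_\lambda(V)$.

Flipping identifies the $k$-subsets of $U$ with the patterns at Hamming distance $k$ from $c$, and it turns inclusion between sets of consecutive sizes into adjacency. Therefore:
\begin{itemize}
\item[(P)] The panel systems shattered with center $c$ correspond exactly, with the same values, to the cores $(A,W)$ in which $A$ lies at some distance $k-1$ from $c$ and $W$ lies at distance $k$.
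\end{itemize}

A maximum over the empty set is $0$. Finally, $F_\lambda(\Hc,m)$, $\kappa_\lambda(\Hc,m)$ and $\pi_\lambda(\Hc,m)$ are the maxima of $\tau_\lambda$, $\kappa_\lambda$ and $\pi_\lambda$ over the projections of $\Hc$ on at most $m$ points. They are attained, since up to renaming the points there are finitely many such projections.

\section{Main results}\label{sec:results}

\subsection{The minimax risk}

The following statement collects Theorem~1 of \citet{Jia26} and the further claims of its informal version.

\begin{theorem}[Minimax risk at every threshold]\label{thm:main}
Let $n,m\ge1$. In the lower bounds on $M_n$, and only there, assume that $\Hc$ is nontrivial.
\begin{enumerate}
\item[(a)] \emph{Cheap errors.} For $0\le\lambda\le1$ we have $M_n(\Hc,\lambda)=K\,M_n(\Hc,0)$,
\[
\frac{Kd_m}2\le F_\lambda(\Hc,m)\le Kd_m
\qquad\text{and}\qquad
\frac{Kd_{n+1}}{4e(n+1)}\le M_n(\Hc,\lambda)\le\frac{Kd_{n+1}}{n+1}.
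\]
\item[(b)] \emph{Expensive errors.} For $1\le\lambda<\infty$, every set of patterns satisfies $\pi_\lambda(V)\le\kappa_\lambda(V)\le4\pi_\lambda(V)$. The numbers $\pi=\pi_\lambda(\Hc,m)$ and $\kappa=\kappa_\lambda(\Hc,m)$ satisfy $d_m/2\le\pi\le\min\{s,m\}$ and
\[
\frac K{2\lambda}\,\pi\le\frac K{2\lambda}\,\kappa\le F_\lambda(\Hc,m)\le\min\{2\kappa,4\pi\}.
\]
When $m=n+1$,
\[
\frac{\pi}{4em}\le\frac{\kappa}{4em}\le M_n(\Hc,\lambda)\le\frac{\min\{2\kappa,4\pi\}}m.
\]
\item[(c)] \emph{No errors.} With $D=\min\{s,n+1\}$,
\[
\frac{D}{2e(n+1)}\le M_n(\Hc,\infty)\le\frac{D}{n+1}.
\]
\end{enumerate}
\proofin{Section~\ref{sec:proof}}
\end{theorem}

\subsection{A rule from two colors}

Regard each edge $\{u,w\}$ of $G(V)$ as two \emph{arcs}, $u\to w$ and $w\to u$. A red and blue coloring of a set of arcs is \emph{$r$-bounded} if at most $r$ red arcs leave each vertex and at most $r/\lambda$ blue arcs enter each vertex.

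\begin{proposition}[Agree or abstain]\label{prop:color}
Let $1\le\lambda<\infty$ and $r=\min\{\kappa_\lambda(V),2\pi_\lambda(V)\}$.
\begin{enumerate}
\item[(i)] The arcs of $G(V)$ have an $r$-bounded coloring.
\item[(ii)] In such a coloring, let an arc $u\to w$ vote for $w$ if it is red and for $u$ if it is blue. On each edge, select an endpoint if it gets both votes, and abstain otherwise. Under this edge rule every vertex has cost at most $2r$.
\end{enumerate}
\proofin{Section~\ref{sec:color}}
\end{proposition}

\paragraph{Examples.} On the cube $\{0,1\}^d$, coloring every arc red is $d$-bounded, and the rule always abstains. On a star, coloring the arcs into the center red and the others blue is $\lambda$-bounded, and the rule always selects the center.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Proof of Proposition~\ref{prop:color}}\label{sec:color}

\begin{lemma}[Greedy deletion]\label{lem:greedy}
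Let $1\le\lambda<\infty$ and $r\ge0$, and let $A_0,W_0\subseteq V$ be disjoint. Suppose that every core $(A,W)$ with $A\subseteq A_0$ and $W\subseteq W_0$ has value at most $r$. Then the arcs from $A_0$ to $W_0$ have an $r$-bounded coloring.
\end{lemma}

\begin{proof}
We use induction on $|A_0|+|W_0|$. If either set is empty, there are no arcs. Otherwise some $u\in A_0$ has at most $r$ neighbors in $W_0$, or some $w\in W_0$ has at most $r/\lambda$ neighbors in $A_0$, since if not, $(A_0,W_0)$ would itself be a core of value greater than $r$. Delete one such vertex and color the remaining arcs by induction. Then color the arcs leaving $u$ red, or the arcs entering $w$ blue. These arcs count only against the deleted vertex, and they respect its bound.
\end{proof}

\paragraph{Step 1: the coloring.} We give two colorings and use the one with the smaller bound.

Split $V$ into $V^{\mathrm{ev}}$ and $V^{\mathrm{odd}}$ by the parity of the number of ones. Every arc goes from one part to the other. Applying Lemma~\ref{lem:greedy} to $(V^{\mathrm{ev}},V^{\mathrm{odd}})$ and to $(V^{\mathrm{odd}},V^{\mathrm{ev}})$ gives a $\kappa_\lambda(V)$-bounded coloring of all arcs, because each vertex lies once in $A_0$ and once in $W_0$.

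Alternatively, let $V_j$ consist of the patterns of $V$ with exactly $j$ ones. Every arc goes from some $V_j$ to $V_{j+1}$ or to $V_{j-1}$. By (P), a core inside $(V_j,V_{j+1})$ is a panel system shattered with the all-zeros center, and a core inside $(V_j,V_{j-1})$ is one shattered with the all-ones center. So Lemma~\ref{lem:greedy} applies to each of these pairs with the bound $\pi_\lambda(V)$. Each vertex lies at most twice in $A_0$ and at most twice in $W_0$, so the combined coloring is $2\pi_\lambda(V)$-bounded. This proves~(i).

\paragraph{Step 2: the cost.} Fix a vertex $v$. Charge it $1$ for each red arc that leaves it and $\lambda$ for each blue arc that enters it. The total charge is at most $r+\lambda\cdot r/\lambda=2r$. An edge $\{v,w\}$ can be colored in four ways.
\begin{center}
\begin{tabular}{lllcc}
\toprule
$v\to w$ & $w\to v$ & the rule & cost to $v$ & charge to $v$\\
\midrule
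blue & red & selects $v$ & $0$ & $0$\\
red & red & abstains & $1$ & $1$\\
blue & blue & abstains & $1$ & $\lambda$\\
red & blue & selects $w$ & $1+\lambda$ & $1+\lambda$\\
\bottomrule
\end{tabular}
\end{center}
Since $\lambda\ge1$, the cost never exceeds the charge. This proves~(ii). \qed

\subsection{From graphs to risks}\label{sec:transfer}

In this subsection $0\le\lambda<\infty$.

\begin{lemma}[Edge rules give upper bounds]\label{lem:upper}
Suppose that every projection of $\Hc$ on at most $m$ points has an edge rule under which each vertex has cost at most $C$. Then $F_\lambda(\Hc,m)\le C$. If $m=n+1$, then $M_n(\Hc,\lambda)\le C/m$.
\end{lemma}

\begin{proof}
Let $\mu$ be a prior on such a projection. By~\eqref{eq:edge}, $f_K(\mu_u,\mu_w)$ is at most the $\mu$-weighted cost of the edge $\{u,w\}$ to its two endpoints. The sum of these weighted costs over all edges is the $\mu$-average of the vertex costs, so $F_\lambda(\Hc,m)\le C$.

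Now let $m=n+1$ and fix one such rule for each projection. Given a sample and a query $x$, let $U$ consist of $x$ and the sample points. The patterns of $\Hc|_U$ that fit the sample include that of the target and agree outside $x$, so they form a single vertex or an edge in direction $x$. The learner answers with the label of the vertex in the first case and follows the rule on the edge in the second.

Draw $z_1,\dots,z_m$ independently from $P$ and label them by $h\in\Hc$. Use each $z_i$ in turn as the query, with the other points as the sample. All $m$ runs use the same set $U$. Run $i$ incurs a loss only if it meets an edge at $h|_U$ in direction $z_i$. In that case $z_i$ is absent from its sample, so different runs meet different edges. The $m$ losses therefore add up to at most the cost of $h|_U$, which is at most $C$. The expectation of each of them is the expected risk of the learner, which is thus at most $C/m$.
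\end{proof}

\begin{lemma}[Priors give lower bounds]\label{lem:lower}
If $\Hc$ is nontrivial and $m=n+1\ge2$, then $M_n(\Hc,\lambda)\ge F_\lambda(\Hc,m)/(2em)$.
\end{lemma}

\begin{proof}
Let $U$, with $|U|\le m$, and a prior $\mu$ on $V=\Hc|_U$ attain $F=F_\lambda(\Hc,m)$. We may assume $|U|\ge2$. Indeed, a projection on fewer points is a single vertex or a single edge, and by nontriviality some projection on two points contains an edge, on which the same prior can be placed.

Write $F=\sum_{x\in U}\Phi_x$, where $\Phi_x$ is the sum of $f_K(\mu_u,\mu_w)$ over the edges in direction $x$. Let $x_0$ minimize $\Phi_x$, so that $\sum_{x\ne x_0}\Phi_x\ge F/2$. Let $P$ give mass $1/m$ to each point of $U\setminus\{x_0\}$ and the remaining mass to $x_0$. Draw $v$ from $\mu$, independently of the sample points, and take as the target a fixed member of $\Hc$ that extends $v$.

Fix a learner, condition on the sample points, and let $x\in U$ not be among them. The two endpoints of an edge in direction $x$ produce the same labeled sample, and hence the same action at $x$. These edges are disjoint, so by~\eqref{eq:edge} the loss at $x$, averaged over $v$, is at least $\Phi_x$. Each $x\ne x_0$ is missed by the sample with probability $(1-1/m)^{m-1}\ge1/e$. The expected risk, averaged over the target, is therefore at least $\sum_{x\ne x_0}\Phi_x/(em)\ge F/(2em)$.
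\end{proof}

\subsection{The three ranges of the penalty}\label{sec:conclusion}

\paragraph{Part (a).} At any penalty $\lambda\le1$, a fair coin has loss $K/2\le1$ against either label, so it can replace every abstention. Thus $M_n(\Hc,\lambda)$ and $M_n(\Hc,0)$ are both infima over learners that never abstain. For these learners $\ell_\lambda=K\ell_0$, which gives $M_n(\Hc,\lambda)=K\,M_n(\Hc,0)$.

The graph of a projection on at most $m$ points can be oriented with out-degrees at most $d_m$ (\citealp{HLW94}; see Lemma~\ref{lem:orient}). Selecting the head of every edge costs each vertex at most $Kd_m$, and Lemma~\ref{lem:upper} gives both upper bounds. The projection on a shattered set of size $d_m$ is a cube with $d_m2^{d_m-1}$ edges, and under the uniform prior each edge contributes $K2^{-d_m}$. Hence $F_\lambda(\Hc,m)\ge Kd_m/2$, and Lemma~\ref{lem:lower} gives the lower bound on $M_n$.

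\paragraph{Part (b).} Proposition~\ref{prop:color} and Lemma~\ref{lem:upper} give the upper bounds on $F_\lambda$ and $M_n$. By (P), $\pi_\lambda(V)\le\kappa_\lambda(V)$. We next show that
\begin{equation}\label{eq:two}
\kappa_\lambda(V)\le4\pi_\lambda(V)\qquad\text{and}\qquad\tau_\lambda(V)\ge\frac K{2\lambda}\,\kappa_\lambda(V).
\end{equation}
Both are trivial if there is no core. Otherwise take a core $(A,W)$ of value $\kappa_\lambda(V)$, with $N>0$ edges between $A$ and $W$. From $N\ge\delta_A|A|$ and $N\ge\delta_W|W|$ we get
\begin{equation}\label{eq:count}
|A|+|W|/\lambda\ \le\ 2N/\kappa_\lambda(V).
\end{equation}
In the coloring of Proposition~\ref{prop:color}, each of the $N$ arcs from $A$ to $W$ is a red arc leaving $A$ or a blue arc entering $W$. So $N\le2\pi_\lambda(V)(|A|+|W|/\lambda)$, and~\eqref{eq:count} gives the first inequality in~\eqref{eq:two}. For the second, take the prior proportional to $\lambda$ on $A$, to $1$ on $W$ and to $0$ elsewhere. As $f_K$ is homogeneous and $f_K(\lambda,1)=K$,
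\begin{equation}\label{eq:prior}
\tau_\lambda(V)\ \ge\ \frac{KN}{\lambda|A|+|W|},
\end{equation}
a bound that holds for every core with $N$ edges. With~\eqref{eq:count} this proves~\eqref{eq:two}. Maximizing over projections gives the lower bounds on $F_\lambda$. Since $K/(2\lambda)\ge1/2$, Lemma~\ref{lem:lower} gives those on $M_n$.

Finally, the value of a core is at most a degree of the graph, so $\pi\le\min\{s,m\}$. If $d_m\ge1$, put $k=\lceil d_m/2\rceil$ and take all subsets of sizes $k-1$ and $k$ of a shattered set of size $d_m$. This panel system has $a=d_m-k+1\ge d_m/2$ and $b=k\ge d_m/2$, so $\pi\ge d_m/2$.

\paragraph{Part (c).} In a projection on at most $n+1$ points all degrees are at most $D$, so abstaining on every edge costs each vertex at most $D$. The resulting learner of Lemma~\ref{lem:upper} never errs. Its risk is therefore the same at every penalty, including $\infty$, and $M_n(\Hc,\infty)\le D/(n+1)$.

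If $\Hc$ is nontrivial, then $D\ge1$. Take a vertex of degree at least $D$ in some projection, and project further on the directions of $D$ of its edges. The image of the vertex and its $D$ neighbors form a core with $|A|=1$ and $|W|=N=D$, on $D\le n+1$ points. By~\eqref{eq:prior} and Lemma~\ref{lem:lower}, for every finite $\lambda\ge1$,
\[
M_n(\Hc,\infty)\ \ge\ M_n(\Hc,\lambda)\ \ge\ \frac{(1+\lambda)D}{\lambda+D}\cdot\frac1{2e(n+1)}.
\]
Letting $\lambda\to\infty$ completes the proof of Theorem~\ref{thm:main}. \qed

\section{Open directions}\label{sec:open}

The learners behind all our upper bounds are deterministic. The one for part~(b) does not need to know $\pi_\lambda$ or $\kappa_\lambda$, because in Lemma~\ref{lem:greedy} it may always delete a vertex of least degree, with the degrees in $W_0$ multiplied by $\lambda$. \citet[Section~5]{Jia26} asks which classes can be learned at the rate $\pi_\lambda(\Hc,n+1)/n$ without the linear program, and in this literal sense every class can. Our learner still lists the patterns of a projection, of which there may be exponentially many. We leave two questions. First, for which classes can the color of a single arc be found in time polynomial in $n$ and the dimension? Second, is $4$ the best constant in $\kappa_\lambda(V)\le4\pi_\lambda(V)$, given that the proof uses only two of the possible centers?

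\appendix

\section{The classical orientation lemma}\label{app:orient}

This appendix recalls a standard proof of the result of \citet{HLW94} that is used in part~(a). Parts~(b) and~(c) do not depend on it.

\begin{lemma}[Orientation]\label{lem:orient}
Let $k\ge0$ be an integer. If $V\subseteq\{0,1\}^U$ has VC dimension at most $k$, then $G(V)$ has an orientation with all out-degrees at most $k$.
\end{lemma}

\begin{proof}
We first show $|E(V)|\le k|V|$ by induction on $|U|$. This is clear if $U$ or $V$ is empty. Otherwise pick $x\in U$, let $V'$ be the projection of $V$ on $U\setminus\{x\}$, and let $V''\subseteq V'$ consist of the patterns with two extensions in $V$. Then $|V|=|V'|+|V''|$, and $V'$ has VC dimension at most $k$. If $V''$ shatters $T$, then $V$ shatters $T\cup\{x\}$, so $V''$ is empty or has VC dimension at most $k-1$. There are $|V''|$ edges in direction $x$. Every other edge projects to an edge of $G(V')$, and such an edge has two preimages if it belongs to $G(V'')$ and at most one otherwise. Hence
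\[
|E(V)|\ \le\ |V''|+k|V'|+(k-1)|V''|\ =\ k|V|.
\]

Now choose an orientation that minimizes the sum of the squared out-degrees, and suppose that some $v$ has out-degree at least $k+1$. Let $B$ be the set of vertices reachable from $v$, including $v$. No edge is directed out of $B$, so the out-degrees in $B$ sum to $|E(B)|\le k|B|$, and some $w\in B$ has out-degree at most $k-1$. Reversing a directed path from $v$ to $w$ moves one unit of out-degree from $v$ to $w$ and changes no other out-degree. This lowers the sum of squares, a contradiction.
\end{proof}

\end{document}
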